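# Exact concentration exponents for approximate Bayesian computation at arbitrarily small thresholds, without identifiability

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Nguyen et al. (2023) proved that approximate Bayesian computation (ABC) with a small fixed threshold concentrates near the parameters that are equivalent to the generative one. For independent data and summary-free discrepancies, we let the threshold vanish and obtain almost sure large deviation bounds, uniformly in the threshold. In continuous compact models these bounds match, and the exponent is that of the exact posterior. For the Wasserstein distance on $\mathbb R^d$, we determine how small the threshold may be. Kullback–Leibler prior support alone gives consistency if $n\epsilon_n^d\to\infty$, whereas every sequence with $\liminf n\epsilon_n^d=0$ has a counterexample. Under a compactness condition on the model, the bounds hold with no lower limit on the threshold. Neither identifiability nor smoothness of the densities is required.

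*Some key words*: Approximate Bayesian computation; Large deviations; Maximal inequality; Non-identifiability; Posterior consistency; Wasserstein distance

## 1. INTRODUCTION

Approximate Bayesian computation (ABC) weights a parameter by how closely data simulated from it resemble the observations; see Sisson et al. (2018). Users lower the threshold of resemblance as far as their budget allows. General consistency theorems for summary-free ABC, by contrast, require it to stay above the sampling error of the discrepancy. We study what happens below that level.

Let $\mathbf X_n=(X_1,\dots,X_n)$ be the first $n$ terms of a random sequence in $\mathbb R^d$, and let $\Pi$ be a prior on a Borel set $\mathbb T\subset\mathbb R^q$. Given $\theta\in\mathbb T$, a simulator produces a sequence independent of the observations. Its first $n$ terms $\mathbf Y_n$ have law $P_\theta^{(n)}$, with a jointly measurable density relative to a $\sigma$-finite measure. For a measurable *discrepancy* $D\ge0$ and a Borel set $\mathbb A\subset\mathbb T$, write
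$$
B(\mathbf x,r)=\{\mathbf y:D(\mathbf x,\mathbf y)<r\},\qquad B_r=B(\mathbf X_n,r),\qquad M_{\mathbb A}=\int_{\mathbb A}P_\theta^{(n)}\,\mathrm d\Pi(\theta),\qquad M=M_{\mathbb T}.
$$
The *pseudo-posterior measure* with *kernel* $\kappa$ and *threshold* $\epsilon>0$ is
$$
\Pi_{\epsilon,n}(\mathbb A)=\frac{\int\kappa\{D(\mathbf X_n,\mathbf y)/\epsilon\}\,\mathrm dM_{\mathbb A}(\mathbf y)}{\int\kappa\{D(\mathbf X_n,\mathbf y)/\epsilon\}\,\mathrm dM(\mathbf y)}.
$$
The accept/reject kernel is $\kappa(t)=[\![t<1]\!]$, where $[\![\cdot]\!]$ denotes an indicator. Throughout, *eventually* means almost surely for all sufficiently large $n$.

Suppose that $D(\mathbf X_n,\mathbf Y_n)\to D_\infty(\theta)$ almost surely. Let $\Theta_0$ be the zero set of $D_\infty$, and let $\Theta_0\oplus\lambda\mathbb B_0$ be its open $\lambda$-neighbourhood. Theorem 2 of Nguyen et al. (2023) gives conditions under which, for compactly supported kernels, each $\lambda>0$ has a fixed $\epsilon$ with $\Pi_{\epsilon,n}(\Theta_0\oplus\lambda\mathbb B_0)\to1$ almost surely; see also Nguyen et al. (2025). That theorem gives no speed of convergence and does not let $\epsilon$ vanish. Slowly vanishing thresholds are treated by Bernton et al. (2019) and Legramanti et al. (2025).

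Theorem 1 below gives the exponential speed for general summary-free discrepancies, on a range of thresholds that can reach below the sampling error. Theorem 2 shows that, for the Wasserstein distance and unrestricted models, this range ends at $n^{-1/d}$. Our main result, Theorem 3, removes the lower end of the range under a compactness condition. Proofs are collected in the Appendix.

## 2. LARGE DEVIATIONS OF ABC POSTERIOR MEASURES

We begin with two assumptions.

**C1** For each $\theta$, $D(\mathbf X_n,\mathbf Y_n)\to D_\infty(\theta)$ almost surely, and $\Pi(D_\infty<r)>0$ for each $r>0$.

**C2** The kernel $\kappa:[0,\infty)\to[0,1]$ is non-increasing and $\kappa(1/2)>0$. Either $\kappa(1)=0$, in which case we call it *compact*, or $\kappa>0$ and $\kappa(2t)/\kappa(t)\to0$ as $t\to\infty$.

C2 includes the accept/reject, triweight, exponential and Gaussian kernels. The following preliminary statement needs only a diagonal argument.

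**PROPOSITION 1.** *Under C1 and C2, there is a deterministic sequence $s_n\to0$ such that, for every $\eta>0$ and every $\bar\epsilon_n\to0$,*
$$
\sup_{2s_n<\epsilon\le\bar\epsilon_n}\Pi_{\epsilon,n}(D_\infty\ge\eta)\to0\quad\text{almost surely}.
$$
*If $\kappa$ is compact, $\bar\epsilon_n$ may be replaced by any constant smaller than $\eta$.*

Together with the separation condition B2 of Nguyen et al. (2023), this contains their Theorem 2(iii) for our kernels. It says nothing about the size of $s_n$ or the speed of convergence. To obtain these, we assume the following.

**C3** The $X_i$ are independent and identically distributed (IID) with law $P$, and $P_\theta^{(n)}=P_\theta^n$. The Kullback–Leibler divergence $\mathrm{KL}(\theta)=\mathrm{KL}(P\,\|\,P_\theta)$ is finite on a set of positive prior mass.

**C4** For each $n$, $D$ is a continuous pseudometric on $(\mathbb R^d)^n$. If the empirical measures of $\mathbf x_n$ converge weakly to $P$ and $D(\mathbf x_n,\mathbf y_n)\to0$, then those of $\mathbf y_n$ also converge weakly to $P$.

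The law $P$ need not belong to the model. Writing $Ph=\int h\,\mathrm dP$, define
$$
I(\mathbb A)=\sup_{\mathcal H}\,\inf_{\theta\in\mathbb A}\,\max_{h\in\mathcal H}\,(Ph-\log P_\theta e^h),\qquad J(\mathbb A)=\operatorname*{ess\,inf}_{\theta\in\mathbb A}\mathrm{KL}(\theta).
$$
Here $\mathcal H$ ranges over finite sets of bounded continuous functions, and the essential infimum is relative to $\Pi$. The Donsker–Varadhan formula states that $\mathrm{KL}(\theta)$ is the supremum of $Ph-\log P_\theta e^h$ over bounded continuous $h$ (Dupuis & Ellis, 1997, Lem. 1.4.3). Hence $0\le I\le J$.

For a set $G$ of samples and $s\ge0$, let $K_n(G,s)$ be the supremum of those $N$ for which there are $\mathbf x^1,\dots,\mathbf x^N\in G$ and a sample $\mathbf z$ with
$$
D(\mathbf x^i,\mathbf x^j)>\max\{s,\,D(\mathbf x^i,\mathbf z),\,D(\mathbf x^j,\mathbf z)\}\qquad(i\ne j).\tag{1}
$$
Call $(s_n)$ *admissible* if, for every $\eta>0$, there are Borel sets $G_n$ such that eventually $\mathbf X_n\in G_n$ and $K_n(G_n,s_n)\le e^{n\eta}$. This property depends only on $D$ and $P$.

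**THEOREM 1.** *Assume C2–C4. Let $(s_n)$ be admissible, let $2s_n<\bar\epsilon_n\to0$, and put $\mathbb E_n=(2s_n,\bar\epsilon_n]$. Let $\mathbb A\subset\mathbb T$ be a Borel set.*

*(i) If $\kappa$ is compact, then almost surely*
$$
I(\mathbb T)-J(\mathbb A)\le\liminf_{n\to\infty}\inf_{\epsilon\in\mathbb E_n}\frac{\log\Pi_{\epsilon,n}(\mathbb A)}n\le\limsup_{n\to\infty}\sup_{\epsilon\in\mathbb E_n}\frac{\log\Pi_{\epsilon,n}(\mathbb A)}n\le J(\mathbb T)-I(\mathbb A).\tag{2}
$$

*(ii) For any kernel in C2, if C1 holds and $I(\mathbb A)>J(\mathbb T)$, then $\sup_{\epsilon\in\mathbb E_n}\Pi_{\epsilon,n}(\mathbb A)\to0$ almost surely.*

The equality $J(\mathbb T)=0$ is the prior support condition of Schwartz (1965). Suppose that the laws indexed by $\mathbb A$ avoid a weak neighbourhood of $P$. Then there are $t>0$ and finitely many continuous $h$ with $|h|\le1$ such that each $\theta\in\mathbb A$ has $Ph-P_\theta h\ge t$ for one of them. Hoeffding's lemma, applied to $th$, gives $I(\mathbb A)\ge t^2/2$. Thus Schwartz's condition implies consistency on $\mathbb E_n$ in every model.

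Admissible sequences exist, and they can be smaller than $n^{-1/2}$.

**PROPOSITION 2.** *Assume C3 and C4.*

*(i) If C1 holds and $P$ belongs to the model, some sequence $s_n\to0$ is admissible.*

*(ii) Let $P$ have compact support and let $D(\mathbf x,\mathbf y)=\|n^{-1}\sum_i\{\phi(x_i)-\phi(y_i)\}\|$, where $\phi$ is an $\alpha$-Hölder map into a separable Hilbert space, $0<\alpha\le1$. Then $s_n=n^{-1/2-\alpha/d}\log n$ is admissible.*

Part (ii) covers the Gaussian maximum mean discrepancy, with $\alpha=1$, and the square root of the energy statistic of Nguyen et al. (2020), with $\alpha=1/2$. Both satisfy C4, being $L_2$ distances between characteristic functions with a positive weight.

*Remark 1.* Uniformity permits thresholds chosen from the data. If $\hat\epsilon_n\to0$ almost surely, Lemma 2 with $Z_{n,j}=j\hat\epsilon_n$ provides a deterministic $\bar\epsilon_n\to0$ that eventually exceeds $\hat\epsilon_n$.

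## 3. CONCENTRATION OF MASS UNDER THE WASSERSTEIN DISTANCE

Fix $1\le p<\infty$, and let
$$
D(\mathbf x,\mathbf y)=\min_\sigma\Big(n^{-1}\sum_{i=1}^n\|x_i-y_{\sigma(i)}\|_2^p\Big)^{1/p},\tag{3}
$$
where $\sigma$ ranges over permutations. Testing against bounded Lipschitz functions verifies C4 for every $P$, without moment conditions.

**THEOREM 2.** *Let $D$ be given by (3).*

*(i) For IID observations from any $P$, every sequence with $ns_n^d\to\infty$ is admissible.*

*(ii) Let $\kappa$ be the accept/reject kernel, and let $\epsilon_n>0$ satisfy $\liminf n\epsilon_n^d=0$. There are laws $P=P_0,P_1,P_2,\dots$ on a common compact set, and a prior on $\mathbb T=\{0,1,2,\dots\}$ with $\Pi(\{0\})>0$, with the following properties. The densities $\mathrm dP_k/\mathrm dP$ are uniformly bounded above and away from zero. The means of $P_k$, $k\ge1$, are bounded away from the mean of $P$. Along a deterministic subsequence,*
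$$
\Pi_{\epsilon_n,n}(\{0\})\to0\quad\text{almost surely}.
$$

The model in (ii) satisfies every hypothesis of Nguyen et al. (2023, Thm. 2), and its exact posterior is consistent. Nevertheless, at the prescribed thresholds, however fast they vanish, ABC loses all of its mass at the truth. The construction uses alternatives that differ from $P$ on ever finer scales. The next condition excludes this.

**C5** For each $\gamma>0$, there are a finite Borel partition $(\mathbb T_j)$ of $\mathbb T$ and open sets $O_j\subset\mathbb R^d$ such that $P(O_j)>1-\gamma$ and $|P_\theta-P_\tau|(O_j)\le\gamma$ for all $\theta,\tau\in\mathbb T_j$.

Here $|\cdot|$ denotes the variation measure, and we write $\|\cdot\|_1$ for its total mass. C5 holds with $O_j=\mathbb R^d$ if $\mathbb T$ is compact and $\theta\mapsto P_\theta$ is continuous in $\|\cdot\|_1$. The densities may be unbounded and nowhere continuous, and their supports may vary. The sets $O_j$ also accommodate non-compact models, as in Section 4.2.

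**THEOREM 3.** *Let $D$ be given by (3), and assume C2, C3 and C5. For every positive sequence $\bar\epsilon_n\to0$, both conclusions of Theorem 1 hold with*
$$
\mathbb E_n=(0,\bar\epsilon_n].
$$
*They remain valid when $I(\mathbb A)$ is replaced by $\max\{I(\mathbb A),\ \inf_{\theta\in\mathbb A}\|P_\theta-P\|_1^2/2\}$.*

In particular, under C5 and Schwartz's condition, Wasserstein ABC with a compact kernel is almost surely consistent in total variation along every vanishing sequence of thresholds. On the parameter space we obtain the following.

**COROLLARY 1.** *Take the assumptions and the sets $\mathbb E_n$ of either Theorem 1 or Theorem 3. Let $\kappa$ and $\mathbb T$ be compact, and let $\theta\mapsto P_\theta$ be weakly continuous.*

*(i) If $J(\mathbb T)=0$ and $\Theta_0=\{\theta:P_\theta=P\}$, then for every $\lambda>0$ there is $c>0$ such that, eventually,*
$$
\inf_{\epsilon\in\mathbb E_n}\Pi_{\epsilon,n}(\Theta_0\oplus\lambda\mathbb B_0)\ge1-e^{-cn}.
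$$

*(ii) If $\mathrm{KL}$ is finite and continuous and $\Pi$ has full support, then for every non-empty relatively open $\mathbb A\subset\mathbb T$, almost surely and uniformly in $\epsilon\in\mathbb E_n$,*
$$
n^{-1}\log\Pi_{\epsilon,n}(\mathbb A)\to\inf_{\mathbb T}\mathrm{KL}-\inf_{\mathbb A}\mathrm{KL}.
$$

*Remark 2.* Under misspecification, (ii) shows that these vanishing thresholds select the Kullback–Leibler minimizers. Thresholds that decrease slowly to $\inf D_\infty$ select the Wasserstein minimizer instead (Bernton et al., 2019).

*Remark 3.* Theorem 3 has no analogue for the coarsened posterior of Nguyen et al. (2023), which averages the ABC likelihood over $\mathbf X_n$. Take equally weighted densities $g_0(x)=2x$ and $g_1(x)=3x^2$ on $[0,1]$, with data from $g_0$. The difference between the sorted observed and simulated samples has a continuous density, equal to $n!(\int g_0g_\theta)^n$ at the origin. As $\epsilon\to0$, the coarsened odds of $g_1$ under the accept/reject kernel therefore tend to $(9/8)^n$.

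## 4. ILLUSTRATIVE EXAMPLES

### 4.1. *A normal model identified up to a circle*

Nguyen et al. (2023, Sec. 5.2) use the Wasserstein distance with $P_\theta=\mathrm N(\|\theta\|_2^2,1)$, a uniform prior on $[-2,2]^2$, and $P=\mathrm N(1,1)$. Here $\Theta_0$ is the unit circle, C5 holds, and $\mathrm{KL}(\theta)=(\|\theta\|_2^2-1)^2/2$. For a compact kernel and $0<\lambda<1$, Corollary 1 gives
$$
n^{-1}\log\{1-\Pi_{\epsilon,n}(\Theta_0\oplus\lambda\mathbb B_0)\}\to-\lambda^2(2-\lambda)^2/2,
$$
almost surely and uniformly in $0<\epsilon\le\bar\epsilon_n$.

### 4.2. *Overfitted normal mixtures*

Consider univariate normal mixtures with $k$ components, unrestricted means and variances, and a prior of full support. Let $P$ be such a mixture, possibly with fewer components. The model is unidentifiable and its likelihood is unbounded. By dominated convergence, $\mathrm{KL}$ is continuous, so $J(\mathbb T)=0$.

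To check C5, first consider a single component $\mathrm N(\mu,\sigma^2)$. Choose $L$ with $P\{(-L,L)\}>1-\gamma/2$, and $h$ such that intervals of length $3h$ have $P$-mass below $\gamma/2$. Choose $\sigma_0$ such that $\mathrm N(0,\sigma_0^2)$ has mass at most $\gamma/2$ outside $(-h,h)$.

For $\sigma\ge\sigma_0$, the densities are uniformly bounded and uniformly Lipschitz, so the Arzelà–Ascoli theorem gives a partition with $O=(-L,L)$. For $\sigma<\sigma_0$, group the means in $[-L-h,L+h]$ into intervals of length at most $h$. For each group, obtain $O$ by deleting the closed $h$-neighbourhood of its interval from $(-L,L)$. The remaining means form one group with $O=(-L,L)$. Each of these small-variance laws gives its set $O$ mass at most $\gamma/2$, as required.

For mixtures, apply this at level $\gamma/(2k)$ to each component, intersect the open sets, and partition the weights into sets of $L_1$-diameter at most $\gamma/2$. Theorem 3 then gives consistency in total variation at all vanishing thresholds.

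## 5. DISCUSSION

The closest results for vanishing thresholds are those of Bernton et al. (2019) and Legramanti et al. (2025), whose thresholds dominate the sampling error. The contraction theorem of Nguyen (2026) likewise uses a lower bound on acceptance probabilities. Wang et al. (2022) point out that the regime below the estimation error is unclear for their discrepancy. Smaller thresholds appear in Frazier et al. (2018) and Li & Fearnhead (2018), for identifiable models and summaries of fixed dimension that obey local limit theorems; see also the Bernstein–von Mises result of Frazier (2020). Bernton et al. (2019) also let $\epsilon\to0$ with $n$ fixed, for continuous densities. Theorem 3 covers the whole range between that limit and slowly vanishing thresholds.

For exact posteriors, Kullback–Leibler concentration and exponents are classical (Schwartz, 1965; Berk, 1966; Ganesh & O'Connell, 1999; Shalizi, 2009). Sanov-type approximations of coarsened and ABC likelihoods for discrete data appear in Miller & Dunson (2019) and Viscardi et al. (2021). Lemma 1 is a variant of the Besicovitch maximal inequality (Aldaz, 2018), and the volume bound in Lemma 4 is standard (cf. Füredi & Loeb, 1994). Biau et al. (2015) used maximal functions for ABC with a fixed data set. The counterexample exploits a bias of the sample Wasserstein distance of the kind discussed by Bellemare et al. (2017).

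The main new step is Lemma 5. The maximal inequality on Wasserstein samples has constant $3^{nd}$, which can overwhelm the Kullback–Leibler exponent. We apply it only to exceptional subsamples, whose mass is small enough to absorb the constant.

Some limitations remain. Theorems 1–3 concern IID data and a Kullback–Leibler condition, neither of which Nguyen et al. (2023) require. They concern fixed sets rather than shrinking neighbourhoods, and they do not address Monte Carlo error. We leave open the window $\epsilon_n\asymp n^{-1/d}$ for models violating C5.

## APPENDIX

### *Technical results*

**LEMMA 1.** *Let $D$ be a continuous pseudometric, let $\mu,\nu$ be finite measures on $(\mathbb R^d)^n$, and let $G$ be Borel. For $s\ge0$ and $u>0$,*
$$
\mu\big[\mathbf x\in G:\ \nu\{B(\mathbf x,r)\}>u\,\mu\{B(\mathbf x,r)\}\text{ for some }r>s\big]\le K_n(G,s)\|\nu\|_1/u.
$$

*Proof.* By scaling, take $\mu$ to be a probability measure. Call the set on the left $E$. Ball masses are left-continuous in $r$, so on $E$ we can measurably select a rational witnessing radius $r(\mathbf x)>s$. Write $B_{\mathbf x}$ for the selected ball. As $\gamma\downarrow0$, the sets $E_\gamma=\{\mathbf x\in E:\mu(B_{\mathbf x})+\gamma\le\nu(B_{\mathbf x})/u\}$ increase to $E$.

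Draw $N$ independent points from $\mu$, with empirical measure $\mu_N$. Apply Hoeffding's inequality conditionally on each point, and take a union bound. With probability tending to one, every drawn $\mathbf x\in E_\gamma$ satisfies $\mu_N(B_{\mathbf x})\le\mu(B_{\mathbf x})+\gamma$.

Inspect the drawn points of $E_\gamma$ in order of non-increasing radius, keeping each unless it lies in a ball already kept. The kept balls cover all these points. Two kept centres are at distance at least the larger of their radii. Hence the centres of the kept balls containing any given $\mathbf z$ satisfy (1), and
$$
\mu_N(E_\gamma)\le\sum_{\text{kept}}\nu(B_{\mathbf x})/u\le K_n(G,s)\|\nu\|_1/u.
$$
Let $N\to\infty$ and then $\gamma\to0$. ∎

**LEMMA 2.** *If $Z_{n,j}\to0$ almost surely for each $j$, there is a deterministic $j_n\to\infty$ with $Z_{n,j_n}\to0$ almost surely.*

*Proof.* Choose increasing $N_j$ with $\mathrm{pr}(\sup_{n\ge N_j}|Z_{n,j}|>1/j)\le2^{-j}$. Put $j_n=j$ for $N_j\le n<N_{j+1}$, and apply the Borel–Cantelli lemma. ∎

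**LEMMA 3.** *Assume C2, and put $\rho_n(r)=M_{\mathbb A}(B_r)/M(B_r)$.*

*(i) If $\kappa$ is compact and $M(B_{\epsilon/2})>0$, then*
$$
\kappa(1/2)\inf_{\epsilon/2\le r\le\epsilon}\rho_n(r)\le\Pi_{\epsilon,n}(\mathbb A)\le\kappa(1/2)^{-1}\sup_{\epsilon/2\le r\le\epsilon}\rho_n(r).
$$

*(ii) Assume C1, and that eventually $M(B_r)>0$ for all $r>s_n$. If $\sup_{s_n<r\le t_n}\rho_n(r)\to0$ almost surely for every $t_n\to0$, then $\sup_{2s_n<\epsilon\le\bar\epsilon_n}\Pi_{\epsilon,n}(\mathbb A)\to0$ almost surely for every $\bar\epsilon_n\to0$.*

*Proof.* For $t\ge\epsilon$, let $w(\delta)=\kappa\{\max(\delta/\epsilon,1/2)\}[\![\delta<t]\!]$. Then
$$
w(\delta)\le\kappa(\delta/\epsilon)[\![\delta<t]\!]\le w(\delta)/\kappa(1/2).
$$
The non-empty superlevel sets of $w\{D(\mathbf X_n,\cdot)\}$ are balls $B_r$ with $\epsilon/2\le r\le t$, or decreasing limits of such balls. Integrating over levels with $t=\epsilon$ proves (i), which implies (ii) for compact kernels. For positive kernels, the same integration gives
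$$
\Pi_{\epsilon,n}(\mathbb A)\le\frac{\sup_{\epsilon/2\le r\le t}\rho_n(r)}{\kappa(1/2)}+\frac{\kappa(t/\epsilon)}{\kappa\{t/(2\epsilon)\}M(B_{t/2})}.
$$
By C1, Fubini's theorem and Fatou's lemma, $\liminf M(B_r)\ge\Pi(D_\infty<r)>0$ almost surely. For fixed $t=1/j$, the last term therefore tends to zero almost surely, uniformly in $\epsilon\le\bar\epsilon_n$. Apply Lemma 2 to its supremum plus $[\![\bar\epsilon_n>1/j]\!]$, and take $t_n=1/j_n$. ∎

**LEMMA 4.** *For the distance (3) on samples of size $m$, $K_m\{(\mathbb R^d)^m,0\}\le3^{md}$.*

*Proof.* In any normed space, if $\|v\|\ge\|v'\|>0$ and hats denote normalization to unit length, then
$$
\|v-v'\|\le\|v\|-\|v'\|+\|v'\|\,\|\hat v-\hat v'\|.\tag{4}
$$
By comparison of volumes, an $h$-separated set of unit vectors in dimension $k$ has at most $(1+2/h)^k$ elements.

Take a configuration (1) with $N\ge2$. Reorder each $\mathbf x^i$ so that the identity is an optimal matching with $\mathbf z$. Put $v_i=\mathbf x^i-\mathbf z$, with the norm $\|v\|=(m^{-1}\sum_l\|v_l\|_2^p)^{1/p}$. Then
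$$
\|v_i-v_j\|\ge D(\mathbf x^i,\mathbf x^j)>\max(\|v_i\|,\|v_j\|).
$$
So no $v_i$ vanishes, and by (4) the $\hat v_i$ are $1$-separated. ∎

We shall repeatedly use one consequence of C4. For IID observations and $\bar\epsilon_n\to0$, almost surely the empirical measures of every sequence $\mathbf y_n\in B_{\bar\epsilon_n}$ converge weakly to $P$. Hence, for bounded continuous $h$ and closed $F$,
$$
\sup_{\mathbf y\in B_{\bar\epsilon_n}}\Big|\frac1n\sum_ih(y_i)-Ph\Big|\to0,\qquad\limsup_{n\to\infty}\sup_{\mathbf y\in B_{\bar\epsilon_n}}\frac1n\sum_i[\![y_i\in F]\!]\le P(F).\tag{5}
$$

**LEMMA 5.** *Let $D$ be given by (3), let the $X_i$ be IID with law $P$, and let $\bar\epsilon_n\to0$. Let $R$ be a probability measure with $\mathrm{KL}(P\,\|\,R)<\infty$, and let $a,\eta\in(0,1)$. The following holds for all $\gamma>0$ below a bound depending only on $d,P,R,a,\eta$.*

*Let $f\ge a$ be bounded and continuous, and let $O$ be open with $P(O)>1-\gamma$. Let $(Q_\theta)_{\theta\in\mathbb A}$ be probability measures with jointly measurable densities, such that $(Q_\theta-fR)^+(O)\le\gamma$. Then eventually, for all $0<r\le\bar\epsilon_n$,*
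$$
\int_{\mathbb A}Q_\theta^n(B_r)\,\mathrm d\Pi(\theta)\le e^{n(P\log f+4\eta)}R^n(B_r).
$$

*Proof.* Put $g=\mathrm dP/\mathrm dR$, and choose $T\ge1$ with $P\log^+(g/T)<\eta$. Put $b=2\cdot3^dT\gamma$, and take $\gamma<1$ so small that
$$
\gamma\log(1/\gamma)+3\log\{1+(b/a)^{1/3}\}\le\eta.\tag{6}
$$
By the strong law applied to $\log^+(g/T)$, eventually
$$
\prod_{i\in S}g(X_i)\le T^{|S|}e^{n\eta}\quad\text{for all }S\subset\{1,\dots,n\}.\tag{7}
$$
By (5), eventually every $\mathbf y\in B_{\bar\epsilon_n}$ satisfies
$$
\prod_{i=1}^nf(y_i)\le e^{n(P\log f+\eta)},\qquad\sum_{i=1}^n[\![y_i\notin O]\!]\le\gamma n.\tag{8}
$$

*Step 1: the exceptional part has small mass.* Let $\lambda_\theta=(Q_\theta-fR)^+$. For $1\le m\le n$, let $\Lambda_m$ be the restriction of $\int_{\mathbb A}\lambda_\theta^m\,\mathrm d\Pi$ to the $m$-tuples with at most $\gamma n$ entries outside $O$. Since $[\![N\le\gamma n]\!]\le\gamma^{N-\gamma n}$,
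$$
\|\Lambda_m\|_1\le\gamma^{-\gamma n}\sup_\theta\{\lambda_\theta(O)+\gamma\lambda_\theta(O^c)\}^m\le\gamma^{-\gamma n}(2\gamma)^m.
$$

*Step 2: a bound for all subsamples.* Write $\mathbf X_S=(X_i)_{i\in S}$, and put $u_m=\binom nme^{2n\eta}\gamma^{-\gamma n}b^m$ for $0\le m\le n$. We claim that eventually
$$
\Lambda_m\{B(\mathbf X_S,t)\}\le u_mR^m\{B(\mathbf X_S,t)\}\quad\text{for all }1\le m\le n,\ |S|=m,\ t>0.\tag{9}
$$
Fix $S$, change measure from $P^m$ to $R^m$, and apply Lemmas 1 and 4. The probability that $S$ satisfies (7) and violates (9) is at most
$$
T^me^{n\eta}\,3^{md}\,\|\Lambda_m\|_1/u_m\le e^{-n\eta}\Big/\binom nm.
$$
The sum over non-empty $S$ is at most $ne^{-n\eta}$, so the Borel–Cantelli lemma proves the claim.

*Step 3: sections of Wasserstein balls.* Fix $\mathbf y'\in(\mathbb R^d)^{n-m}$, and let $U=\{\mathbf y'':(\mathbf y',\mathbf y'')\in B_r\}$. Distinguishing the set $S$ of observations matched to $\mathbf y''$ gives
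$$
U=\bigcup_{|S|=m}\big\{\mathbf y'':\ mD(\mathbf X_S,\mathbf y'')^p<nr^p-(n-m)D(\mathbf X_{S^c},\mathbf y')^p\big\}.
$$
Each set in this union is empty or is a ball centred at $\mathbf X_S$. Thus (9) yields $\Lambda_m(U)\le\binom nmu_mR^m(U)$.

*Step 4: summation.* We have $Q_\theta\le fR+\lambda_\theta$, and $B_r$ is invariant under permutations. Expand the product, and use in turn the second part of (8), Step 3, and the first part of (8) with $f\ge a$:
$$
\begin{aligned}
\int_{\mathbb A}Q_\theta^n(B_r)\,\mathrm d\Pi&\le(fR)^n(B_r)+\sum_{m=1}^n\binom nm\{(fR)^{n-m}\otimes\Lambda_m\}(B_r)\\
&\le\sum_{m=0}^n\binom nm^2u_m\{(fR)^{n-m}\otimes R^m\}(B_r)\\
&\le e^{n(P\log f+3\eta)}R^n(B_r)\,\gamma^{-\gamma n}\sum_{m=0}^n\binom nm^3(b/a)^m.
\end{aligned}
$$
The last sum is at most $\{1+(b/a)^{1/3}\}^{3n}$, so (6) completes the proof. ∎

### *Proofs of main results*

#### *Proof of Proposition 1*

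Enumerate the positive rationals as $(r_l)$. Put
$$
Z_{n,j}=\sum_{l\le j}M_{\{D_\infty>r_l\}}(B_{r_l})\big/M(B_{1/j}),
$$
with $Z_{n,j}=1$ if the denominator vanishes. By C1, Fubini's theorem and bounded convergence, the numerator tends to zero almost surely. The denominator has a positive lower limit, as in Lemma 3. Take $j_n$ from Lemma 2 and set $s_n=1/j_n$.

For $\mathbb A=\{D_\infty\ge\eta\}$ and any $r_l<\eta$, we eventually have $M(B_{s_n})>0$ and $\sup_{s_n<r\le r_l}\rho_n(r)\le Z_{n,j_n}$. Both assertions follow from Lemma 3. ∎

#### *Proof of Theorem 1*

If $J(\mathbb A')<\infty$, then $P^n\ll M_{\mathbb A'}$. Thus $\mathbf X_n$ almost surely lies in the support of $M_{\mathbb A'}$, and $M_{\mathbb A'}(B_r)>0$ for all $r>0$. We show that, for any Borel $\mathbb A$, any such $\mathbb A'$ and any $\bar\epsilon_n\to0$, almost surely
$$
\limsup_{n\to\infty}\frac1n\log\sup_{s_n<r\le\bar\epsilon_n}\frac{M_{\mathbb A}(B_r)}{M_{\mathbb A'}(B_r)}\le J(\mathbb A')-I(\mathbb A).\tag{10}
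$$
The theorem follows by applying (10) to the pairs $(\mathbb A,\mathbb T)$ and $(\mathbb T,\mathbb A)$, and then Lemma 3. The lower bound in (2) is trivial when $J(\mathbb A)=\infty$.

Fix $\eta>0$ and $c<I(\mathbb A)$. Choose a finite $\mathcal H$ with $\max_{h\in\mathcal H}(Ph-\log P_\theta e^h)\ge c$ on $\mathbb A$. Let $\nu$ be the restriction of $M_{\mathbb A}$ to
$$
V_n=\Big\{\mathbf y:\sum_ih(y_i)\ge n(Ph-\eta)\text{ for all }h\in\mathcal H\Big\}.
$$
The exponential Markov inequality gives $\|\nu\|_1\le e^{-n(c-\eta)}$. By (5), eventually $B_{\bar\epsilon_n}\subset V_n$.

Let $\ell_\theta$ be a jointly measurable density, relative to $P$, of the absolutely continuous part of $P_\theta$. Then $P\log\ell_\theta=-\mathrm{KL}(\theta)$. With $L_n(\mathbf x)=\int_{\mathbb A'}\prod_i\ell_\theta(x_i)\,\mathrm d\Pi$, we have $M_{\mathbb A'}\ge L_nP^n$. As in Schwartz (1965), apply the strong law, Fubini's theorem and Fatou's lemma on $\{\theta\in\mathbb A':\mathrm{KL}(\theta)<J(\mathbb A')+\eta\}$. This shows that eventually $L_n(\mathbf X_n)\ge e^{-n\{J(\mathbb A')+\eta\}}$.

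Take $G_n$ from admissibility, and put $u=e^{n\{J(\mathbb A')-c+4\eta\}}$. Consider the event that the bound on $L_n$ holds, that $\mathbf X_n\in G_n$, and that $\nu(B_r)>uM_{\mathbb A'}(B_r)$ for some $r>s_n$. By Lemma 1 with $\mu=M_{\mathbb A'}$, its probability is, for large $n$, at most
$$
e^{n\{J(\mathbb A')+\eta\}}\,e^{n\eta}\,e^{-n(c-\eta)}/u=e^{-n\eta}.
$$
Apply the Borel–Cantelli lemma, and let $\eta\downarrow0$ and $c\uparrow I(\mathbb A)$ along sequences. ∎

#### *Proof of Proposition 2*

(i) If C1 holds, then $\Pi(D_\infty<r)>0$ for every $r$. Hence, by Fubini's theorem, for each $j$ there is a deterministic sequence $\mathbf y_n^j$ with $D(\mathbf X_n,\mathbf y_n^j)<1/j$ eventually. Apply Lemma 2 to $[\![D(\mathbf X_n,\mathbf y_n^j)\ge1/j]\!]$. Then eventually $\mathbf X_n\in G_n=B(\mathbf y_n^{j_n},1/j_n)$, and the triangle inequality gives $K_n(G_n,2/j_n)=1$.

(ii) Up to a null set, partition the support of $P$ into $N_n=o(n)$ cells of positive mass and diameter at most $h_n=n^{-1/d}(\log n)^{1/4}$. Let $\bar\phi(x)$ be the $P$-average of $\phi$ on the cell containing $x$. The vectors $\phi(X_i)-\bar\phi(X_i)$ are independent and centred, with norm at most $Ch_n^\alpha$. The norm of their average therefore has mean at most $Ch_n^\alpha n^{-1/2}$. By the bounded differences inequality and the Borel–Cantelli lemma, it is almost surely $O\{h_n^\alpha(\log n/n)^{1/2}\}=o(s_n)$.

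Let $G_n$ consist of the samples within the cells for which this norm is at most $s_n/2$. Two members of $G_n$ with equal cell counts are within distance $s_n$. Hence $K_n(G_n,s_n)\le\binom{n+N_n}{N_n}=e^{o(n)}$. ∎

#### *Proof of Theorem 2(i)*

Fix $\delta\in(0,1/2)$ and a cube of $P$-mass greater than $1-\delta$. Let $G_n$ consist of the samples with at most $\delta n$ entries outside the cube, so that eventually $\mathbf X_n\in G_n$. Write $s=s_n$, and partition the cube into $N_n=O(1+s^{-d})=o(n)$ cells of diameter at most $s/5$.

Take a configuration (1) in $G_n$, and order each $\mathbf x^i$ optimally against $\mathbf z$. Label $\mathbf x^i$ by its cell counts and by the set $S$ of positions of its entries outside the cube. Among samples with a common label, put $v_i=(x_l^i-z_l)_{l\in S}$, with the norm $\|v\|=(n^{-1}\sum_{l\in S}\|v_l\|_2^p)^{1/p}$.

We have $\|v_i\|\le D(\mathbf x^i,\mathbf z)$. Matching the entries inside the cube cell by cell gives $D(\mathbf x^i,\mathbf x^j)\le\|v_i-v_j\|+s/5$. Consequently
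$$
\|v_i-v_j\|>\max(s,\|v_i\|,\|v_j\|)-s/5.
$$
At most one $v_i$ has norm at most $2s/5$. By (4), the normalizations of the others are $1/2$-separated. Each label thus occurs at most $1+5^{|S|d}$ times, and
$$
K_n(G_n,s_n)\le\binom{n+N_n}{N_n}\sum_{m\le\delta n}\binom nm(1+5^{md})\le e^{o(n)}(5^de/\delta)^{\delta n}.
$$
Since $\delta$ can be arbitrarily small, $(s_n)$ is admissible. ∎

#### *Proof of Theorem 2(ii)*

Let $\xi,\xi'$ be independent and uniform on $\{-1,0,1\}$. Then
$$
\mathrm E|\xi|^p=2/3<3/4<8/9\le\mathrm E|\xi-\xi'|^p.
$$
Differentiating at $\beta=0$ shows that there are $\beta,c>0$ with
$$
e^{3\beta/4}\,\mathrm Ee^{-\beta|\xi-\xi'|^p}=e^{-5c}.\tag{11}
$$

*The law $P$.* Put $a_0=1$ and $H_k=12k$. Because $\liminf n\epsilon_n^d=0$, we can choose increasing $n_k$ such that $a_k=(4/3)^{1/p}\epsilon_{n_k}$ satisfies
$$
\{a_{k-1}/(H_k^2a_k)\}^d\ge2^kn_k.
$$
In particular $a_k\le a_{k-1}/H_k^2$. Let $\Gamma_k$ be a maximal $H_ka_k$-separated subset of the closed ball of radius $a_{k-1}/H_k$ about the origin. Comparison of volumes gives $|\Gamma_k|\ge2^kn_k$.

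Take mutually independent $U_k$, uniform on $\Gamma_k$, and copies $\xi_k$ of $\xi$. With $\mathbf e$ the first coordinate vector, let $P$ be the law of the bounded random vector
$$
X=\sum_{k\ge1}(U_k+a_k\xi_k\mathbf e).
$$
Write $V_k=\sum_{j<k}(U_j+a_j\xi_j\mathbf e)+U_k$. The norms of the terms of $X$ with index greater than $k$ sum to at most $\sum_{j>k}2a_{j-1}/H_j\le3a_k/H_k$. Hence
$$
\|X-V_k-a_k\xi_k\mathbf e\|_2\le3a_k/H_k.\tag{12}
$$
Distinct values of $(U_1,\xi_1,\dots,\xi_{k-1},U_k)$ give values of $V_k$ at distance at least $H_ka_k$. This is clear if they differ only in $U_k$. If they first differ at a level $j<k$, the same tail bound makes the distance at least $a_j/2\ge H_ka_k$. So $V_k$ is uniform on an $H_ka_k$-separated set of $N_k\ge2^kn_k$ points.

*The model.* Let $P_k'$ be the law of $X$ given $\xi_k=0$. It has the same mean as $P$, and $P_k'\le3P$. Let $\tilde P$ have $P$-density proportional to $\exp(\mathbf e^\top x)$. Its first coordinate has a strictly larger mean, because $\mathbf e^\top X$ is non-degenerate. Set
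$$
P_0=P,\qquad P_k=e^{-c}P_k'+(1-e^{-c})\tilde P\quad(k\ge1),\qquad\Pi(\{k\})\propto(k+1)^{-2}.
$$
The assertions about densities and means follow. Realize the observations as independent copies of $X$, with their variables $V_k$ and $\xi_k$. Below, $n=n_k$ and $B=B_{\epsilon_n}$, and *eventually* refers to $k$.

*A lower bound under $P_k$.* Let $T_k$ count the pairs of observations with equal $V_k$. Since $\mathrm ET_k\le n2^{-k}$, Markov's inequality and the Borel–Cantelli lemma give $T_k\le cn$ eventually. Likewise, by Hoeffding's inequality, the sample average of $|\xi_k|^p$ is eventually at most $0.7$.

Suppose that a sample from $P_k'$ has the same multiset of $V_k$-values as the observations. By (12), its distance from $\mathbf X_n$ is then at most $a_k(0.7^{1/p}+6/H_k)$, which is below $\epsilon_n$ for large $k$. If the observed multiplicities are $m_v$, this event has probability $n!N_k^{-n}/\prod_vm_v!$. Also $\prod_vm_v!\le e^{T_k}$, because $m!\le2^{m(m-1)/2}$. Since $P_k\ge e^{-c}P_k'$, eventually
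$$
P_k^n(B)\ge n!\,N_k^{-n}e^{-2cn}.\tag{13}
$$

*An upper bound under $P$.* Let $X'$ be an independent copy of $X$, and put $z_k=\mathrm E\exp(-\beta\|X-X'\|_2^p/a_k^p)$. By (12), the contribution of the event $V_k=V_k'$ to $N_kz_k$ tends to $\mathrm Ee^{-\beta|\xi-\xi'|^p}$.

Given $V_k$, at most $(2l+3)^d$ values of $V_k'$ lie at a distance from it in $[lH_ka_k,(l+1)H_ka_k)$. The remaining contribution to $N_kz_k$ is therefore at most
$$
\sum_{l\ge1}(2l+3)^de^{-\beta(lH_k-3)^p}\to0.
$$
A union bound over permutations, the exponential Markov inequality and (11) now give, for large $k$,
$$
\mathrm E\{P^n(B)\}\le n!\,(e^{3\beta/4}z_k)^n\le n!\,N_k^{-n}e^{-4cn}.
$$
By Markov's inequality and the Borel–Cantelli lemma, eventually $P^n(B)\le n!N_k^{-n}e^{-3cn}$. Combining this with (13) and $n_k\ge k$,
$$
\Pi_{\epsilon_{n_k},n_k}(\{0\})\le(k+1)^2e^{-cn_k}\to0.\qquad∎
$$

#### *Proof of Theorem 3*

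Almost surely, $P^n(B_r)>0$ for all $n$ and $r>0$. We compare both the numerator and the denominator in (10) with this quantity.

*The numerator.* With $\ell_\theta$ as in the proof of Theorem 1, put
$$
k_a(\theta)=-P\log(\ell_\theta+a),\qquad I^*(\mathbb A)=\lim_{a\downarrow0}\inf_{\theta\in\mathbb A}k_a(\theta).
$$
For bounded $h$, Jensen's inequality gives
$$
Ph-k_a(\theta)\le\log(P_\theta e^h+aPe^h)\le\log P_\theta e^h+ae^{2\|h\|_\infty}.
$$
Hence $I^*(\mathbb A)\ge I(\mathbb A)$. Pinsker's inequality for $P$ and $(P_\theta+aP)/(1+a)$ gives
$$
k_a(\theta)\ge\frac{\|P_\theta-P\|_1^2}{2(1+a)^2}-\log(1+a),
$$
so also $I^*(\mathbb A)\ge\inf_{\mathbb A}\|P_\theta-P\|_1^2/2$.

Fix $a,\eta\in(0,1)$. Take $\gamma\le a\eta$ small enough for Lemma 5 with $R=P$, and apply C5 at level $\gamma/3$. In each non-empty set $\mathbb A\cap\mathbb T_j$, pick a point $\tau$.

By inner regularity, some compact $P$-null set carries all but $\gamma/3$ of the singular part of $P_\tau$. Delete it from $O_j$ to obtain an open set $O$ with $P(O)>1-\gamma$. Choose a bounded continuous $f\ge a$ with $P|f-\ell_\tau-a|\le\gamma/3$. Then
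$$
(P_\theta-fP)^+(O)\le\gamma\quad(\theta\in\mathbb A\cap\mathbb T_j),\qquad P\log f\le-k_a(\tau)+\eta.
$$
Apply Lemma 5 to each of these finitely many sets and sum. Letting $\eta\downarrow0$ and $a\downarrow0$ along sequences gives, almost surely,
$$
\limsup_{n\to\infty}\frac1n\log\sup_{0<r\le\bar\epsilon_n}\frac{M_{\mathbb A}(B_r)}{P^n(B_r)}\le-I^*(\mathbb A).\tag{14}
$$

*The denominator.* Fix $\theta$ with $\mathrm{KL}(\theta)<\infty$, and put $R=P_\theta$ and $g=\mathrm dP/\mathrm dR$. Given $\eta$, choose $a$ with $P\log(g+a)\le\mathrm{KL}(\theta)+\eta$, and take $\gamma$ from Lemma 5. Choose $b$ with $R(g-b)^+\le\gamma/2$. Then choose a bounded continuous $f\ge a$ with
$$
\int|f-\min(g,b)-a|\,\mathrm d(P+R)\le\min(\gamma/2,a\eta).
$$
It follows that $(P-fR)^+(\mathbb R^d)\le\gamma$ and $P\log f\le\mathrm{KL}(\theta)+2\eta$. Apply Lemma 5 on $\mathbb T$, to the constant family $P$, with $O=\mathbb R^d$. Eventually,
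$$
P_\theta^n(B_r)\ge e^{-n\{\mathrm{KL}(\theta)+6\eta\}}P^n(B_r)\quad\text{for all }0<r\le\bar\epsilon_n.\tag{15}
$$
This event is jointly measurable in $\theta$ and the data, since rational radii suffice.

Let $J(\mathbb A')<\infty$. The set $\mathbb A''=\{\theta\in\mathbb A':\mathrm{KL}(\theta)\le J(\mathbb A')+\eta\}$ has positive prior mass. By Fubini's theorem and bounded convergence, eventually (15) holds on a subset of $\mathbb A''$ of mass at least $\Pi(\mathbb A'')/2$. Integrating and letting $\eta\downarrow0$ gives, almost surely,
$$
\liminf_{n\to\infty}\frac1n\log\inf_{0<r\le\bar\epsilon_n}\frac{M_{\mathbb A'}(B_r)}{P^n(B_r)}\ge-J(\mathbb A').\tag{16}
$$
Together, (14) and (16) give (10) with $s_n=0$ and with $I^*$ in place of $I$. Lemma 3 concludes the proof as for Theorem 1. ∎

#### *Proof of Corollary 1*

Let $\mathbb A\subset\mathbb T$ have closure $\bar{\mathbb A}$, and let $c<\inf_{\bar{\mathbb A}}\mathrm{KL}$. By the Donsker–Varadhan formula, the open sets $\{\theta:Ph-\log P_\theta e^h>c\}$, with $h$ bounded and continuous, cover $\bar{\mathbb A}$. A finite subcover gives $I(\mathbb A)\ge c$. Hence $I(\mathbb A)\ge\inf_{\bar{\mathbb A}}\mathrm{KL}$.

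For (i), take $\mathbb A=\mathbb T\setminus(\Theta_0\oplus\lambda\mathbb B_0)$. The function $\mathrm{KL}$ is lower semicontinuous and positive on this compact set. Thus $I(\mathbb A)>0$, and (2) applies.

For (ii), continuity and full support give $J(\mathbb A)=\inf_{\mathbb A}\mathrm{KL}=\inf_{\bar{\mathbb A}}\mathrm{KL}$, so $I(\mathbb A)=J(\mathbb A)$. The same holds for $\mathbb T$, and the two ends of (2) coincide. ∎
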